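# Interval and point null Bayes factors: a short proof of Rousseau's comparison theorem

Claude

*Autonomous unpublished manuscript*

**Summary**

Rousseau (2007, Theorem 1) bounds from below the ratio of an interval null Bayes factor to its point null counterpart. Her assumption is that the log-likelihood ratio satisfies two moment bounds on a fixed fraction of the prior mass of the interval. We prove both parts of the theorem together, by drawing one parameter at random and applying Markov's inequality twice. The argument also gives a rate of divergence in the second part. We keep two conditions that the original proof uses but its statement does not display: the parameters satisfying the moment bounds lie inside the interval, and the prior mass of the interval stays away from one. We show that neither can be removed.

*Keywords and Phrases:* Bayes factors; Interval null; Marginal likelihood; Markov's inequality; Point null.

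## 1. INTRODUCTION

A test of an exact parameter value usually stands in for a test of approximate equality, whose tolerance is hard to specify. Given independent observations $X=(X_1,\dots,X_n)$ with density $f_\theta$ and a divergence $d$, there are thus two problems to compare.

- Interval null: $d(f_{\theta_0},f_\theta)\le\epsilon_n$ against $d(f_{\theta_0},f_\theta)>\epsilon_n$, with Bayes factor $B_n$.
- Point null: $f_\theta=f_{\theta_0}$ against $f_\theta\ne f_{\theta_0}$, with Bayes factor $B_n^\star$.

Berger and Delampady (1987) and Verdinelli and Wasserman (1996) gave conditions under which the two Bayes factors are close for narrow intervals. Rousseau (2007) examined how narrow the interval has to be as $n$ grows. Under prior mass and moment conditions recalled below, her main theorem says that $B_n/B_n^\star$ is bounded away from zero in probability for a radius of order $1/n$. It also says that the ratio can diverge once the Kullback–Leibler radius is of larger order than $1/n^2$.

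The work lies in bounding an integrated likelihood from below, and there are two standard ways of doing so. Rousseau's proof follows the scheme of Shen and Wasserman (2001). It fixes a threshold for the log-likelihood ratio, controls the prior mass of the random set of parameters falling below it, and then tunes the threshold. This is done once for each part of the theorem. One can instead adapt Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), or its misspecified version in Kleijn and van der Vaart (2006, Lemma 7.1). There Jensen's inequality moves the logarithm inside the integral. The mean of the integrated log-likelihood is then computed, and a second use of Jensen's inequality bounds its variance before Chebyshev's inequality is applied.

Our proof needs no threshold, no random set and no convexity. The likelihood at a single parameter drawn from a prior is an unbiased estimate of the integrated likelihood, so it can exceed the latter only by a factor that is bounded in probability. What remains is an ordinary likelihood ratio between two parameter values. This observation is borrowed from Monte Carlo computation. Gogate, Bidyuk and Dechter (2007), following Gomes et al. (2007), use it to certify numerical lower bounds on normalising constants; see also Grosse, Ghahramani and Adams (2015, Section 4.1). Our contribution is to apply it, with a restricted prior, to Rousseau's theorem.

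Section 2 states and proves the theorem and examines its conditions. Section 3 applies the same argument to goodness of fit tests, and Section 4 is a brief discussion. The Appendix contains two counterexamples, which the main proof does not use.

## 2. HOW DO THE TWO BAYES FACTORS COMPARE?

### 2.1. Notations and setting

Let $f_\theta(x)$, $\theta\in\Theta$, be jointly measurable densities with respect to a $\sigma$-finite measure, and let $\pi$ be a prior probability on $\Theta$. Write
$$
f_\theta(X)=\prod_{i=1}^n f_\theta(X_i),\qquad m(A)=\int_A f_\theta(X)\,d\pi(\theta).
$$
Let $K(f,f')$ and $V(f,f')$ be the first and second moments of $\log(f/f')$ under $f$, and put $d_K=K+V$. For $d=K$ or $d=d_K$ and $\epsilon_n>0$, set
$$
S_n=\{\theta:\ d(f_{\theta_0},f_\theta)\le\epsilon_n\},\qquad \lambda_n=\pi(S_n).
$$
The Bayes factors are
$$
B_n=\frac{(1-\lambda_n)\,m(S_n)}{\lambda_n\,m(S_n^c)},\qquad B_n^\star=\frac{f_{\theta_0}(X)}{m(\Theta)}. \tag{1}
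$$
The definition of $B_n$ requires $0<\lambda_n<1$, which is understood for all large $n$.

The observations are generated under a parameter $\theta_1$. We write
$$
\Delta(\theta_1,\theta)=E_{\theta_1}\Big[\log\frac{f_\theta}{f_{\theta_0}}(X_1)\Big],\qquad
V_{\theta_1}(\theta_0,\theta)=E_{\theta_1}\Big[\Big(\log\frac{f_\theta}{f_{\theta_0}}(X_1)\Big)^2\Big].
$$
Rousseau expresses the first quantity as $K(f_{\theta_1},f_{\theta_0})-K(f_{\theta_1},f_\theta)$.

When $V_{\theta_1}(\theta_0,\theta)<\infty$, both $f_\theta(X)$ and $f_{\theta_0}(X)$ are almost surely positive and finite. If this holds on a set $T$ with $\pi(T)>0$, then $0<m(T)\le m(\Theta)<\infty$ almost surely, the last inequality because $m(\Theta)$ is a probability density in $X$. The ratios below are therefore well defined, with $B_n=+\infty$ if $m(S_n^c)=0$.

### 2.2. The comparison theorem

**Theorem 1** (Rousseau, 2007, with a rate added in (ii)). *Let $\epsilon_0>0$ and $\theta_1\in\Theta$.*

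- *(i) Take $d=d_K$ and $\epsilon_n=\epsilon_0/n$. Assume that, for some $c,M>0$, the sets*
$$
S_{n,1}=\Big\{\theta\in S_n:\ \Delta(\theta_1,\theta)>-\frac cn,\ \ V_{\theta_1}(\theta_0,\theta)\le\frac Mn\Big\}
$$
*satisfy $\liminf_n\pi(S_{n,1})/\lambda_n>0$. Then*
$$
\lim_{C\to\infty}\limsup_n P_{\theta_1}\big[B_n/B_n^\star\le 1/C\big]=0 .
$$

- *(ii) Take $d=K$ and $\epsilon_n=\epsilon_0v_n/n^2$, with $v_n\to\infty$ and $\limsup_n\lambda_n<1$. Assume that, for some $a,V_0>0$ and some positive sequence $\rho_n\to0$, the sets*
$$
S_{n,2}=\Big\{\theta\in S_n:\ \Delta(\theta_1,\theta)>\frac{2a\sqrt{v_n}}n,\ \ V_{\theta_1}(\theta_0,\theta)\le\frac{V_0v_n\rho_n}n\Big\}
$$
*satisfy $\liminf_n\pi(S_{n,2})/\lambda_n>0$. Then $B_n/B_n^\star\to\infty$ in $P_{\theta_1}$-probability. More precisely, for every $b<2a$,*
$$
P_{\theta_1}\big[B_n/B_n^\star\ge e^{b\sqrt{v_n}}\big]\to1 .
$$

*Proof of Theorem 1.* Let $T_n$ be $S_{n,1}$ in case (i) and $S_{n,2}$ in case (ii). In case (i) the sets $S_n$ decrease, so $\limsup_n\lambda_n<1$ there too. Hence in both cases $\kappa_n=(1-\lambda_n)\pi(T_n)/\lambda_n$ is bounded away from zero for large $n$.

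Draw $\tau$ from $\pi(\,\cdot\mid T_n)$, independently of $X$, and put
$$
L_n=\log\frac{f_\tau(X)}{f_{\theta_0}(X)},\qquad U_n=\frac{\pi(T_n)f_\tau(X)}{m(T_n)} .
$$
Since $m(S_n)\ge m(T_n)$ and $m(\Theta)\ge m(S_n^c)$, definition (1) gives
$$
\frac{B_n}{B_n^\star}\ \ge\ \frac{(1-\lambda_n)\,m(T_n)}{\lambda_n\,f_{\theta_0}(X)}\ =\ \kappa_n\,\frac{e^{L_n}}{U_n}. \tag{2}
$$
Moreover,
$$
E[U_n\mid X]=1,\qquad E\big[(L_n-n\Delta(\theta_1,\tau))^2\mid\tau\big]\le nV_{\theta_1}(\theta_0,\tau). \tag{3}
$$
The equality is the definition of $m(T_n)$. The inequality holds because, given $\tau$, $L_n$ is a sum of $n$ independent terms with mean $\Delta(\theta_1,\tau)$ and second moment $V_{\theta_1}(\theta_0,\tau)$.

Apply Markov's inequality to the two variables in (3). It gives $U_n=O_P(1)$ in both cases. In case (i) it gives $L_n\ge-c-O_P(1)$. Then (2) yields $B_n^\star/B_n=O_P(1)$, which is the claim. In case (ii) it gives $L_n\ge2a\sqrt{v_n}-O_P(\sqrt{v_n\rho_n})$. Then (2) yields
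$$
\log(B_n/B_n^\star)\ge(2a-o_P(1))\sqrt{v_n}.
$$
As $B_n/B_n^\star$ does not involve $\tau$, these conclusions hold under $P_{\theta_1}$. $\square$

*Remark 1.* Rousseau states (i) with both the assumption and the conclusion holding for all $\theta_1$. That form follows by applying (i) to each $\theta_1$. In (ii), the condition $\limsup_n\lambda_n<1$ is automatic whenever $\epsilon_n\to0$: fix $N$ with $\lambda_N<1$ and note that $S_n\subset S_N$ for large $n$.

*Remark 2.* The argument also works at a fixed sample size. Suppose that $n\Delta\ge D$ and $nV_{\theta_1}\le\sigma^2$ on a set $T\subset S_n$ of positive prior mass, where $\sigma>0$. Then (2) and (3) give, for all $s,t>0$,
$$
P_{\theta_1}\Big[\frac{B_n}{B_n^\star}<\frac{(1-\lambda_n)\pi(T)}{\lambda_n}\,e^{D-t\sigma-s}\Big]\le\frac1{t^2}+e^{-s}.
$$

The rate in (ii) is sharp. To see this, and for use in the Appendix, we rewrite (1) as
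$$
\frac{B_n}{B_n^\star}=(1-\lambda_n)R_n\Big(1+\frac{m(S_n)}{m(S_n^c)}\Big),\qquad R_n=\frac{m(S_n)}{\lambda_nf_{\theta_0}(X)}. \tag{4}
$$

**Example 1 (Normal mean).** Let $f_\theta$ be the $N(\theta,1)$ density and $\theta_0=0$, so that
$$
\frac{f_\theta(X)}{f_0(X)}=e^{n\theta\bar X-n\theta^2/2},\qquad \Delta(\theta_1,\theta)=\theta\theta_1-\frac{\theta^2}2,\qquad V_{\theta_1}(0,\theta)=\theta^2+\Delta(\theta_1,\theta)^2. \tag{5}
$$
In case (ii) take a standard normal prior, $\theta_1>0$, $\epsilon_0=1/2$ and $v_n=o(n^2)$. Then $S_n=[-r_n,r_n]$ with $r_n=\sqrt{v_n}/n\to0$.

Let $0<2a<\theta_1$ and $2a/\theta_1<\gamma<1$. With $V_0=1+\theta_1^2$ and $\rho_n=1/n$, the set $S_{n,2}$ eventually contains $[\gamma r_n,r_n]$, whose share of $\lambda_n$ tends to $(1-\gamma)/2$. Thus (ii) applies for every such $a$.

In the other direction, $R_n\le e^{\sqrt{v_n}|\bar X|}$. Integrating (5) over $[\theta_1/2,\theta_1]$ shows that $m(S_n^c)/f_0(X)$ grows exponentially in $n$, so $m(S_n)/m(S_n^c)\to0$ almost surely. Combining (4) with (ii), we get
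$$
v_n^{-1/2}\log(B_n/B_n^\star)\to\theta_1\quad\text{in probability.}
$$
Hence $2a$ cannot be replaced by a larger multiple of $a$ in the conclusion of (ii).

### 2.3. Two conditions implicit in the original statement

Rousseau's displayed definition of $S_{n,1}$, unlike that of $S_{n,2}$, does not mention $\theta\in S_n$. Her proof uses this inclusion when it bounds an integral over $S_n$ from below by one over a subset of $S_{n,1}$. The proof also starts from $\lambda_n\le1/2$ for large $n$, which we have relaxed to $\limsup_n\lambda_n<1$. Theorem 1 therefore covers everything established there, and no other proof could dispense with these two conditions.

**Proposition 2.** *(a) Theorem 1(i) is false if $\theta\in S_n$ is omitted from the definition of $S_{n,1}$, even when the resulting assumption holds for every $\theta_1$.*

*(b) Theorem 1(ii) is false if the condition $\limsup_n\lambda_n<1$ is omitted.*

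The counterexamples are constructed in Sections 5.1 and 5.2.

## 3. THE SAME ARGUMENT IN GOODNESS OF FIT TESTS

Consider testing a $k$-dimensional family $\{f_\eta,\ \eta\in\Theta_0\}$, with prior $\pi_0$, against an alternative with prior $\pi$. The Bayes factor is $m_0/m(\Theta)$, where $m_0=\int f_\eta(X)\,d\pi_0(\eta)$. Rousseau (2007, Theorem 4) shows that it fails to diverge under a regular null when $\pi$ puts too much mass near the true density $f_{\eta_0}$. Regularity enters through the Laplace bound
$$
m_0/f_{\eta_0}(X)=O_P(n^{-k/2})\quad\text{under }P_{\eta_0}, \tag{6}
$$
which we take as the assumption.

**Theorem 3.** *Assume (6). Suppose that, for some $\epsilon_0,C>0$, the sets $T_n=\{\theta:\ d_K(f_{\eta_0},f_\theta)\le\epsilon_0^2/n\}$ satisfy $\pi(T_n)\ge Cn^{-k/2}$ for large $n$. Then $m_0/m(\Theta)=O_P(1)$ under $P_{\eta_0}$.*

*Proof of Theorem 3.* Define $\tau$, $L_n$ and $U_n$ as before, with $f_{\theta_0}=f_{\theta_1}=f_{\eta_0}$. On $T_n$ both $n|\Delta|$ and $nV_{\theta_1}$ are at most $\epsilon_0^2$. By (3), $L_n$ and $U_n$ are $O_P(1)$. Therefore
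$$
\frac{m_0}{m(\Theta)}\le\frac{m_0}{m(T_n)}=\frac{m_0}{\pi(T_n)f_{\eta_0}(X)}\,U_ne^{-L_n}=O_P(1).\qquad\square
$$

## 4. DISCUSSION

Inequality (2) separates the comparison into three factors. The prior mass assumption controls $\kappa_n$, and the moment assumptions control $L_n$. The whole effect of integrating over the parameter is carried by $U_n$, which has mean one whatever the law of the data. The two parts of Theorem 1 then differ only in the behaviour of one log-likelihood ratio. In (i) its mean is bounded below and its variance is bounded. In (ii) its mean diverges faster than its standard deviation.

The argument gives lower bounds only. Upper bounds on $B_n/B_n^\star$ need further information on the model, as in Example 1.

## 5. APPENDIX

### 5.1. Proof of Proposition 2(a)

Take the normal model (5) and $\epsilon_0=3/2$. Since $d_K(f_0,f_\theta)=3\theta^2/2+\theta^4/4$, we have $S_n=[-r_n,r_n]$ with $nr_n^2\le1$ and $nr_n^2\to1$. Let $G(t)=e^{-1/t^2}$, and define the prior by
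$$
\pi([-t,0])=\tfrac12G(t),\qquad \pi([0,t])=\tfrac12G(t/2),\qquad t>0 .
$$
This is an asymmetric version of an inverse moment prior of Johnson and Rossell (2010). It satisfies $G(r_n)/2\le\lambda_n\le G(r_n)$.

Given $\theta_1$, consider the interval $[0,2r_n]$ if $\theta_1\ge0$, and $[-2r_n,0]$ otherwise. Its prior mass is at least $G(r_n)/2\ge\lambda_n/2$. On it, (5) gives
$$
n\Delta\ge-2,\qquad nV_{\theta_1}\le4+4(1+|\theta_1|)^2 .
$$
So the assumption of (i), without the restriction to $S_n$, holds for every $\theta_1$.

Now let $\theta_1=1$. Almost surely, $3/4\le\bar X\le2$ for large $n$. On $[-r_n,-r_n/2]$ the likelihood ratio is then at most $e^{-3nr_n/8}$. On $[-r_n/2,r_n]$ it is at most $e^{2\sqrt n}$, and this interval has prior mass
$$
G(r_n/2)=G(r_n)e^{-3/r_n^2}\le2\lambda_ne^{-3n}.
$$
Consequently
$$
R_n\le e^{-3nr_n/8}+2e^{2\sqrt n-3n}\to0 .
$$
On $[1/2,1]$ the likelihood ratio is at least one, so $m(S_n^c)/f_0(X)\ge\pi([1/2,1])>0$ for large $n$. Hence $m(S_n)/m(S_n^c)\to0$, and (4) gives $B_n/B_n^\star\to0$ almost surely. $\square$

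### 5.2. Proof of Proposition 2(b)

On $[0,1]$ let $f_{\theta_0}=1$, and let $f_{\theta_1}$ be uniform on $I=[0,1/8]$. The model consists of these two densities and a sequence $g_0,g_1,\dots$. Let $g_0$ equal $2$ on $I$ and $6/7$ elsewhere, so that $K(1,g_0)<1$.

For $j\ge1$ and a number $p_j\in(0,1/8]$ chosen below, let $g_j$ equal $5e^{-1/p_j}$ on $[0,p_j]$ and $5$ on the rest of $I$. Spreading the remaining mass uniformly over $I^c$ would give $K(1,g_j)\le1+\log(7/3)<2$. Moving that mass from one half of $I^c$ to the other increases $K$ continuously to infinity. We can therefore complete $g_j$ so that
$$
K(1,g_j)=3-1/j .
$$
Since $E_{\theta_1}\log g_j(X_1)=\log5-8<0$, we have $g_j(X)\to0$ almost surely for each fixed $j\ge1$.

Start with $n_1=1$ and $p_1=1/8$. Given $g_1,\dots,g_{j-1}$, choose $n_j>n_{j-1}$ such that, at sample size $n_j$,
$$
P_{\theta_1}\Big[\max_{1\le i<j}g_i(X)>1\Big]\le1/j .
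$$
Then put $p_j=1/(8jn_j)$. At sample size $n_j$, the probability that some observation falls in $[0,p_j]$ is at most $1/j$.

Give prior mass $5^{-n_j}$ to $g_j$ for $j\ge1$, and the remainder, which is at least $3/4$, to $g_0$. Put $\epsilon_n=3-1/(j-1)$ for $n_j\le n<n_{j+1}$ and $j\ge2$, with $\epsilon_0=1$ and $v_n=n^2\epsilon_n$. At $g_0$ we have $\Delta=\log2$ and $V_{\theta_1}=(\log2)^2$. Thus $g_0\in S_{n,2}$ for all $n\ge n_2$, with $a=1/6$, $V_0=1$ and $\rho_n=1/n$. All the assumptions of (ii) hold except $\limsup_n\lambda_n<1$.

At $n=n_j$, the atoms of the prior in $S_n^c$ are the $g_i$ with $i\ge j$, so $1-\lambda_n\le\frac54\,5^{-n}$. With probability at least $1-2/j$,
$$
g_0(X)=2^n,\qquad g_i(X)\le1\quad(1\le i<j),\qquad g_j(X)=5^n .
$$
On this event $m(S_n)\le2^n\lambda_n$ and $m(S_n^c)\ge1$, so (4) gives
$$
B_n/B_n^\star\le\tfrac54\,5^{-n}\,2^n(1+2^n).
$$
The ratio therefore tends to zero in probability along $(n_j)$. $\square$
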